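# The Price of Distant Arms in Monotonic Threshold Bandits: Regret Lower Bounds and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a monotonic threshold bandit the arm means are sorted, and the optimal arm is specified by its position relative to a threshold $\tau$. The known regret lower bounds charge only for the two arms adjacent to $\tau$. We ask what the other arms cost. For Bernoulli means separated from $\tau$, and a number of arms that may grow polynomially in the horizon $T$, we determine the locally minimax regret up to $o(\log T)$. It is the known term plus an explicit sum, over all distances from the crossing, of inverse capacities per unit cost. Unlike the known term, this sum cannot be attained on all instances by one policy. Every policy must in effect guess the mean of the optimal arm before it can observe that arm. We compute the exact cost of each guess and give an algorithm that attains it. We also obtain a noisy binary search whose leading constant is locally optimal for every separated monotone profile of means.

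## 1. Introduction

Choosing a dose, a transmission rate or a power level often means choosing among ordered options so as to meet a target. Varude, Chaudhary, Kaushik and Chaporkar [1] model this as a bandit with means $\mu_1<\dots<\mu_K$ and a threshold $\tau$. The optimal arm is the first above $\tau$, the $\ell$-th above or below it, or the closest to it. Pulling arm $k$ costs $|\mu_k-\mu^*|$, where $\mu^*$ is the optimal arm's mean. For fixed $K$ they derive lower bounds $C(\mu)\log T$ in which only the arms adjacent to $\tau$ need to be explored.

A learner must first find those arms. We ask how much regret this takes, and how the answer depends on the distant means. Let $s$ be the first arm above $\tau$. Under the assumptions of Section 2, the optimal regret is

$$
C(\mu)\log T+\sum_{d}\frac1d\cdot\frac{\mu_{s+d}-\mu_{s-d}}{\mathrm{kl}(\mu_{s-d},r_d)+\mathrm{kl}(\mu_{s+d},r_d)}+o(\log T), \tag{1}
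$$

where $r_d\in(\mu_{s-d},\mu_{s+d})$ solves

$$
\frac{\mathrm{kl}(\mu_{s-d},r_d)}{\mathrm{kl}(\mu_{s+d},r_d)}=\frac{\mu^*-\mu_{s-d}}{\mu_{s+d}-\mu^*}.
$$

The appearance of $\mu^*$ in the last equation matters. An efficient search leans towards the cheaper side of the crossing. Which side is cheaper depends on $\mu^*$, and $\mu^*$ stays hidden until the search is over.

### 1.1 Related Work

The bounds in [1] come from the theory of Graves and Lai [2], and the algorithms there are evaluated by simulation. Aziz, Kaufmann and Riviere [3] prove matching bounds for the closest-arm objective without using the order of the means. Combes and Proutiere [4] show that only the neighbours of the best arm matter in unimodal bandits. These results keep $K$ fixed.

Dependence on $K$ is better understood in pure exploration. Cheshire, Ménard and Carpentier [5] find the error exponent of monotone thresholding up to constant factors and an additive $O(\log K)$. Poiani et al. [6] show that unimodal best-arm identification has a worst-case cost linear in $K$, which the asymptotic bound misses.

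Closest to our work is noisy binary search [7, 8]. Gu and Xu [9] give sharp query bounds for a fixed noise level. Gretta and Price [10] treat monotone coins with tolerance $\gamma$. They show that the worst-case query complexity is, to first order, $\log K$ divided by the capacity of the channel with success probabilities $\tau\pm\gamma$. Their result allows coins near $\tau$ and very small error probabilities, but it counts queries and does not adapt to the actual means. Kaspi, Shayevitz and Javidi [11] study known noise that depends on the size of the queried set. Leng and Kempe [12] study noiseless search with known distance-dependent costs.

We borrow several ideas. The inner search is Horstein's scheme [13], in the posterior matching form of Shayevitz and Feder [14]. Reducing a search to a short list of queried points appears in [10, 15]. Searching, confirming and restarting goes back to feedback coding [16, 17], where unknown channels have also been studied [18]. For capacity per unit cost, see Verdú [19].

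### 1.2 Our Contributions

The first three results hold for all three objectives of [1].

1. **The cost of distant arms.** We prove (1), with matching upper and lower bounds (Theorems 1 and 2).
2. **No policy is optimal everywhere.** Given the distant means, every uniformly good policy is matched, up to $o(\log T)$, by our algorithm run with some guess $g$ of $\mu^*$. We find the exact cost of each guess (Corollary 1). The unavoidable loss is not bounded by any universal factor (Section 5).
3. **Fixed $K$.** For a known horizon, and apart from ties and boundary cases, our algorithm provably attains the bounds of [1].
4. **Instance-optimal search.** When pulls are counted instead of regret, one algorithm attains the locally optimal leading constant for every profile (Theorem 3). On separated instances this sharpens the worst-case bound of [10].

## 2. Model and Objectives

There are $K$ Bernoulli arms and a known threshold $\tau\in(0,1)$. An instance is a vector $\mu_1<\dots<\mu_K$ with $\mu_1<\tau<\mu_K$. Its *crossing* is $s=\min\{k:\mu_k\ge\tau\}$. The optimal arm $k^*$ is given by one of the following objectives.

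- *Rank $\ell$:* $k^*=s+\ell-1$ for a fixed integer $\ell$. Threshold crossing is $\ell=1$, and $\ell\le0$ gives the arms below $\tau$.
- *Proximity:* $k^*=\arg\min_k|\mu_k-\tau|$.

Write $\mu^*=\mu_{k^*}$ and $\Delta_k=|\mu_k-\mu^*|$. An index below $1$ refers to arm $1$, and an index above $K$ refers to arm $K$.

### 2.1 Monotonic Structure

For $\gamma>0$, let $\mathcal M_\gamma$ be the set of instances such that $1\le k^*\le K$, all means lie in $[\gamma,1-\gamma]$, and all means are at least $\gamma$ from $\tau$. For proximity we also require $|\mu_{s-1}+\mu_s-2\tau|\ge\gamma$. Put

$$
p_d=\mu_{s-d},\qquad q_d=\mu_{s+d},\qquad D=\min(s-1,K-s).
$$

For $d\geq1$, the pair $(p_d,q_d)$ lies in the compact set $\mathcal P=[\gamma,\tau-\gamma]\times[\tau+\gamma,1-\gamma]$.

Let $W=|\ell|+2$, or $W=3$ for proximity. The *core* consists of the arms with $|k-s|<W$. It contains $s-1$, $s$ and $k^*$. The *flanks* are the remaining data: $K$, $s$ and the means outside the core. An instance in $\mathcal M_\gamma$ is *regular* if $D\ge W$ and $\Delta_k\ge\gamma$ for all $k\ne k^*$. We assume no smoothness.

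A policy might start at the crossing of one particular instance, so a lower bound needs a neighbourhood of instances. We use the same response curve sampled on a slightly different grid. Suppose $D\ge W$, and extend $\mu$ to $[1,K]$ by linear interpolation. A *stretching* of $\mu$ is an instance $\nu_k=\mu(\sigma(k))$, where $\sigma$ is a piecewise linear increasing bijection of $[1,K]$ such that:

- its slopes lie in $[1/2,2]$;
- for some integer $s'$, it translates $[s'-W,s'+W]$ onto $[s-W,s+W]$.

Stretching preserves the core means, membership of $\mathcal M_\gamma$, and regularity.

### 2.2 Regret Definition

A policy $\pi$ specifies a possibly randomized strategy for each $(K,T)$. If $N_k$ is the number of pulls of arm $k$, the regret and the *local regret* are

$$
R^\pi_\mu(T)=\sum_k\Delta_k\,\mathbb E_\mu N_k,\qquad
\bar R^\pi_\mu(T)=\sup_{\nu\text{ a stretching of }\mu}R^\pi_\nu(T).
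$$

Fix $\alpha>0$ and assume $2\le K\le T^\alpha$. Asymptotic notation refers to $T\to\infty$ and is **uniform in $K$ and in the instance**. It may depend on $\tau,\ell,\alpha,\gamma$ and the policy. A policy is *uniformly good* if its regret on $\mathcal M_\gamma$ is $o(T^a)$ for every $\gamma,a>0$.

Logarithms are natural. Throughout,

$$
L=\lceil\log(KT)\rceil,\qquad \epsilon=L^{-1/6},\qquad \eta=L^{-1/18},\qquad M=2^{\lceil L^{2/3}\rceil},\qquad B=\log M .
$$

Thus $L=\Theta(\log T)$, and we may assume that $L$ is large.

## 3. Asymptotic Lower Bound on Regret

Let $\mathrm{kl}$ be the Bernoulli Kullback–Leibler divergence. Put $\theta_\mu=\tau$ for the rank objectives and $\theta_\mu=2\tau-\mu^*$ for proximity. Apart from boundary cases, the constants of [1] are

$$
C(\mu)=\sum_{k\in\{s-1,s\}\setminus\{k^*\}}\frac{\Delta_k}{\mathrm{kl}(\mu_k,\theta_\mu)}.
$$

We now define the search term. For $0<p<r<q<1$, let $x=(r-p)/(q-p)$ and

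$$
I(p,q,r)=(1-x)\,\mathrm{kl}(p,r)+x\,\mathrm{kl}(q,r),\qquad
F(p,q,r;a,b)=\frac{(1-x)a+xb}{I(p,q,r)}.
$$

Suppose that a pull has mean $q$ and price $b$ with probability $x$, and mean $p$ and price $a$ otherwise. Then $I$ is the information that its reward carries about which case occurred, and $F$ is the price per unit of information.

For $a,b>0$, let $r^*(p,q;a,b)$ be the solution in $(p,q)$ of $a/\mathrm{kl}(p,r)=b/\mathrm{kl}(q,r)$, and let $\kappa(p,q;a,b)$ be the common value. The solution is unique and continuous in its arguments, because $\mathrm{kl}(p,r)/\mathrm{kl}(q,r)$ increases strictly from $0$ to $\infty$. For a *guess* $g\in[0,1]$, put

$$
r_g(p,q)=r^*\big(p,q;\max(g-p,\gamma),\max(q-g,\gamma)\big).
$$

If $\mu$ is regular, the interval $\mathcal G_\mu=[p_W+\gamma,\,q_W-\gamma]$ contains $\mu^*$. For $m,g\in\mathcal G_\mu$, define

$$
S_\mu(m,g)=\sum_{d=W}^{D}\frac1d\,F\big(p_d,q_d,r_g(p_d,q_d);\,m-p_d,\,q_d-m\big).
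$$

This will be the cost of guessing $g$ when the optimal mean is $m$. The function $S_\mu$ depends only on the flanks. It is affine in $m$, continuous in $g$, and $O(L)$.

**Lemma 1 (The correct guess is best).** We have $\min_rF(p,q,r;a,b)=\kappa(p,q;a,b)$, attained at $r^*$. Moreover, there is $c=c(\tau,\gamma)>0$ such that for regular $\mu$ and $m,g\in\mathcal G_\mu$,

$$
S_\mu(m,m)\ge c\log\frac DW,\qquad S_\mu(m,g)\ge S_\mu(m,m)+c\,(m-g)^2\log\frac DW .
$$

*Proof.* Expanding the divergences gives

$$
(1-x)\,\mathrm{kl}(p,r^*)+x\,\mathrm{kl}(q,r^*)=I(p,q,r)+\mathrm{kl}(r,r^*).
$$

Multiplying by $\kappa/I$ yields $F=\kappa\,(1+\mathrm{kl}(r,r^*)/I)$, which proves the first claim.

Now take $(p,q)=(p_d,q_d)$ with $d\ge W$. The maxima defining $r_g$ then equal $g-p$ and $q-g$. The defining equation gives

$$
\kappa(p,q;g-p,q-g)=\frac{q-p}{\mathrm{kl}(p,r_g)+\mathrm{kl}(q,r_g)},\qquad
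g=p+\frac{(q-p)\,\mathrm{kl}(p,r_g)}{\mathrm{kl}(p,r_g)+\mathrm{kl}(q,r_g)}. \tag{2}
$$

Uniformly on $\mathcal P$, the first expression is bounded below by a positive constant, and the second is Lipschitz in $r_g$. Hence $|g-m|=O(|r_g-r_m|)$. Pinsker's inequality, the bound $I\le\log2$, and summation over $d$ finish the proof. ∎

By (2), the sum in (1), taken over $W\le d\le D$, is $S_\mu(\mu^*,\mu^*)$.

The next lemma uses the fact that a bounded monotone sequence is nearly constant on most scales. Let $\omega_d=q_d-p_d$. This sequence is nondecreasing, lies in $[0,1]$, and satisfies $|p_d-p_i|+|q_d-q_i|=|\omega_d-\omega_i|$.

**Lemma 2 (Steady scales).** Let $\mu\in\mathcal M_\gamma$. The following hold uniformly for $\varphi$ in any bounded equicontinuous family of functions on $\mathcal P$.

(a) If $p'_d\in[p_{Md},p_{\lceil d/M\rceil}]$ and $q'_d\in[q_{\lceil d/M\rceil},q_{Md}]$, then

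$$
\sum_{d\le MK}\frac{|\varphi(p'_d,q'_d)-\varphi(p_d,q_d)|}{d}=o(L).
$$

(b) Let $d_j=d_0M^j$ for $0\le j\le J$, where $d_0\in\{1,W\}$ and $(D+1)/M\le d_J\le M(D+1)$. Call $j\in\{1,\dots,J\}$ *steady* if $\omega_{2d_j}-\omega_{d_{j-1}}\le\epsilon$. At most $2/\epsilon$ indices are unsteady, and

$$
B\sum_{j\text{ steady}}\varphi(p_{d_j},q_{d_j})=\sum_{d=W}^D\frac{\varphi(p_d,q_d)}d+o(L).
$$

*Proof.* (a) The increment $\omega_{i+1}-\omega_i$ contributes to $\omega_{Md}-\omega_{\lceil d/M\rceil}$ only if $i/M\le d\le iM$. Therefore

$$
\sum_d\frac{|p'_d-p_d|+|q'_d-q_d|}d\le1+2B.
$$

For every $\xi>0$ there is $A_\xi$ with $|\varphi(y)-\varphi(y')|\le\xi+A_\xi\|y-y'\|_1$ throughout the family. The sum in (a) is thus $O(\xi L+A_\xi B)$. Use $B=o(L)$ and let $\xi\to0$.

(b) Each increment of $\omega$ belongs to at most two of the intervals $[d_{j-1},2d_j]$, which bounds the number of unsteady indices. Apply (a) with $(p'_d,q'_d)=(p_{d_j},q_{d_j})$ for $d_{j-1}<d\le d_j$. The harmonic sum over such a block is $B+O(1)$, and $J=O(L/B)$. Rounding, unsteady blocks and the ends of the range contribute $O(J+B/\epsilon+B)=o(L)$. ∎

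Stretching changes $D$, and all distances from the crossing, by at most a factor of two. So part (a) gives, for every stretching $\nu$ of a regular $\mu$,

$$
C(\nu)=C(\mu),\qquad S_\nu(m,g)=S_\mu(m,g)+o(L). \tag{3}
$$

**A random stretching.** Let $\mu\in\mathcal M_\gamma$ have $D\ge W$. Put $d_j=WM^j$, and let $J$ be maximal with $d_J\le D$. Draw $u_1,\dots,u_J$ independently, with $u_j$ uniform on $\{1,\dots,d_j/4\}$. Set

$$
z_J=s,\qquad z_{j-1}=z_j+u_j,\qquad V_j=\{k:|k-z_j|<d_j\}.
$$

Let $\sigma(z_j\pm d_j)=s\pm d_j$ for $0\le j\le J$. Make $\sigma$ linear between these knots and the identity beyond them. Each slope is $1$ or $(d_j-d_{j-1})/(d_j-d_{j-1}\pm u_j)\in[2/3,2]$. So $\nu=\mu\circ\sigma$ is a stretching. It has three properties:

- The windows are nested, $V_0\subset\dots\subset V_J$, and $V_0$ is the core of $\nu$.
- The means outside $V_j$ depend only on the flanks of $\mu$ and on $u_{j+1},\dots,u_J$.
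- If $j$ is steady, the means in $V_j\setminus V_{j-1}$ are within $\epsilon$ of $p_{d_j}$ on the left and of $q_{d_j}$ on the right.

Run any strategy on $\nu$, and let $\mathbb P$ include the randomness of $\nu$. Let $\rho$ count the pulls before the first core pull, or all pulls if the core is never pulled. Let $n_j^-$ and $n_j^+$ be the expected numbers of pulls in the left and right parts of $V_j\setminus V_{j-1}$ before any pull in $V_{j-1}$. Then

$$
\sum_j(n_j^-+n_j^+)\le\mathbb E\rho. \tag{4}
$$

**Neither $\mathbb E\rho$ nor $n_j^\pm$ depends on the core means**, because these counts end before any core reward is seen.

We use the standard change-of-measure inequality [20]. Let $P$ and $Q$ be the laws of one strategy on instances $\nu$ and $\lambda$ up to a bounded stopping time, with pull counts $N_k$. Every event $E$ determined by that time satisfies

$$
\sum_k\mathbb E_P[N_k]\,\mathrm{kl}(\nu_k,\lambda_k)=\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2 . \tag{5}
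$$

If the instances depend on a random parameter with the same law under $P$ and $Q$, the same holds for the joint laws, with the left side averaged over the parameter.

**Lemma 3 (The cost of one scale).** Suppose that with probability $1-o(1)$ the strategy pulls a core arm within $L^2$ rounds. Then, uniformly over steady $j$ and $a,b\in[\gamma,1]$,

$$
a\,n_j^-+b\,n_j^+\ge(1-o(1))\,B\,\kappa(p_{d_j},q_{d_j};a,b)-O(\epsilon)(n_j^-+n_j^+).
$$

*Proof.* Write $p=p_{d_j}$, $q=q_{d_j}$ and $r=r^*(p,q;a,b)$. Define $Q$ by drawing the $u_i$ as before and then replacing all means in $V_j$ by $r$.

Record the $u_i$ and the interaction until the strategy selects an arm of $V_{j-1}$, selects its $L^2$-th arm, or halts. In the first two cases, omit the reward of that last arm. Let $E$ be the event that an arm of $V_{j-1}$ is selected. Then $\mathbb P(E)=1-o(1)$.

Under $Q$, given $u_{j+1},\dots,u_J$, the full sequence of selected arms is independent of $u_j$. A given arm belongs to $V_{j-1}$ for fewer than $2d_{j-1}$ of the $d_j/4$ values of $u_j$. Hence $Q(E)\le8L^2/M$. Since $\log L=o(B)$, inequality (5) gives

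$$
n_j^-\big(\mathrm{kl}(p,r)+O(\epsilon)\big)+n_j^+\big(\mathrm{kl}(q,r)+O(\epsilon)\big)\ge(1-o(1))B.
$$

Multiply by $\kappa=a/\mathrm{kl}(p,r)=b/\mathrm{kl}(q,r)$, which is $O(1)$. ∎

**Theorem 1 (Every policy makes a guess).** Let $\pi$ be uniformly good. For every regular $\mu$ there is $g\in\mathcal G_\mu$, **depending only on $\pi$, $T$ and the flanks of $\mu$**, such that

$$
\bar R^\pi_\mu(T)\ge C(\mu)\log T+S_\mu(\mu^*,g)-o(\log T).
$$

*Proof.* We bound the average regret on the random stretching, counting pulls inside and outside the core separately.

*Step 1: the core.* This is the usual argument, made uniform. Fix a regular $\nu$, an arm $k\in\{s-1,s\}\setminus\{k^*\}$ and $0<\xi\le\gamma/2$. Form $\lambda$ by moving $\nu_k$ to $\theta_\nu+\xi$ if $k=s-1$, and to $\theta_\nu-\xi$ if $k=s$. Then $\lambda\in\mathcal M_\xi$. Its optimal arm is $k^*-1$ or $k^*+1$ respectively, and arm $k^*$ has gap at least $\gamma/2$ in $\lambda$.

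Let $E=\{N_{k^*}\ge T/2\}$. Uniform goodness and Markov's inequality give $P_\nu(E)=1-o(1)$ and $P_\lambda(E)\le T^{-1+o(1)}$. By (5),

$$
\mathbb E_\nu[N_k]\,\mathrm{kl}(\nu_k,\lambda_k)\ge(1-o(1))\log T.
$$

Letting $\xi\to0$ shows that core pulls cost at least $C(\nu)\log T-o(\log T)$. This applies to every stretching of $\mu$.

*Step 2: outside the core.* Choose a constant $C_0$ with $S_\mu(m,g)\le C_0L$ for all regular $\mu$ and all $m,g\in\mathcal G_\mu$. Each pull outside the core costs at least $\gamma$. So if $\gamma\,\mathbb E\rho\ge C_0L$, any $g$ works.

Otherwise $\mathbb P(\rho\ge L^2)=O(1/L)$. As $T\ge L^2$, Lemma 3 applies. Define

$$
A(m)=\sum_{j\text{ steady}}\big[(m-p_{d_j})\,n_j^-+(q_{d_j}-m)\,n_j^+\big].
$$

This affine function depends on $\mu$ only through its flanks. By (4), pulls outside the core cost at least $A(\mu^*)-O(\epsilon L)$ on average.

Apply Lemma 3 with $a=m-p_{d_j}$ and $b=q_{d_j}-m$. Sum over steady $j$, using (4) and Lemma 2(b) with

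$$
\varphi(p,q)=\kappa\big(p,q;\max(m-p,\gamma),\max(q-m,\gamma)\big).
$$

This gives a number $\zeta=o(L)$ such that

$$
A(m)+\zeta\ge S_\mu(m,m)\qquad\text{for every }m\in\mathcal G_\mu. \tag{6}
$$

*Step 3: the guess.* Let $A'$ be the slope of $A$, and let $\beta(g)$ be the slope of $S_\mu(\cdot,g)$. If $\beta(g)=A'$ for some $g\in\mathcal G_\mu$, choose that $g$. Otherwise the continuous function $A'-\beta$ has constant sign. Choose the left endpoint of $\mathcal G_\mu$ if this sign is positive, and the right endpoint if it is negative.

In all cases $(A'-\beta(g))(m-g)\ge0$ for $m\in\mathcal G_\mu$. Using (6) at $g$,

$$
A(m)+\zeta\ge S_\mu(g,g)+A'(m-g)\ge S_\mu(g,g)+\beta(g)(m-g)=S_\mu(m,g).
$$

Take $m=\mu^*$ and add the cost from Step 1. ∎

The two terms add because they are paid on different arms. The adjacent arms are pulled to confirm the answer, and the distant arms are pulled to find it.

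## 4. Algorithms

The algorithms take a *rule* $r(p,q)\in(p,q)$. This is the success rate that the search aims for when the means on the two sides are $p$ and $q$. We allow the rules $r_g$ with $g\in[0,1]$, the midpoint rule $(p+q)/2$, and the capacity rule $r^*(p,q;1,1)$.

On compact subsets of $\{0<p<q<1\}$ these rules are equicontinuous and keep $I$ bounded away from zero. All bounds below are therefore uniform in $g$. They hold on every class $\mathcal M_\gamma$, whichever fixed positive constant was used in the definition of $r_g$.

To *compare* $s$ with $k$, pull arm $k$ exactly $n_1=\lceil L^{1/12}\rceil$ times. Answer "$s\le k$" if the average is at least $\tau$, and "$s>k$" otherwise. To *bisect* a sorted list, locate $s$ in it by ordinary binary search with these comparisons. To *estimate* an arm, average $n_2=\lceil L^{1/2}\rceil$ pulls. Every operation uses fresh samples.

> **Algorithm 1: Multiscale Search**
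>
> 1. For $w=1,M,M^2,\dots$, compare $s$ with $w$ and with $K-w$. Stop at the first answer "$s\le w$" (set $k_0=0$) or "$s>K-w$" (set $k_0=K-w$).
> 2. While $w>1$, perform a *stage*:
>    - **(a)** Put $v=w/M$. Estimate arms $k_0-w$ and $k_0+2w$, obtaining $\hat p$ and $\hat q$. Abort unless $0<\hat p<\hat q<1$.
>    - **(b)** Put $r=r(\hat p,\hat q)$, $x=(r-\hat p)/(\hat q-\hat p)$, $I=I(\hat p,\hat q,r)$ and $n=\lceil(1+\eta)B/I\rceil$. Draw $U$ uniformly from $[0,1]$. Let $f_0$ be the uniform density on $[0,2]$.
>    - **(c)** For $t=1,\dots,n$, let $y_t$ be the $x$-quantile of $f_{t-1}$. Pull $k_t=\lfloor k_0+(y_t-U)w\rfloor$ and observe $X_t$. Writing $\psi_t(z)=z^{X_t}(1-z)^{1-X_t}$, form $f_t$ by multiplying $f_{t-1}$ by $\psi_t(\hat q)/\psi_t(r)$ on $[0,y_t]$ and by $\psi_t(\hat p)/\psi_t(r)$ on $(y_t,2]$.
>    - **(d)** Bisect the list $\{k_t-v,\,k_t,\,k_t+v:t\le n\}$. If this gives consecutive entries $k'<s\le k''$ with $k''-k'\le v$, set $k_0\leftarrow k'$. Otherwise bisect $k_0,k_0+v,\dots,k_0+w$, and move $k_0$ to the left end of the resulting cell.
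>    - **(e)** Set $w\leftarrow v$.
> 3. Return $\hat s=k_0+1$.

The random shift $U$ makes the fraction of pulls to the right of the crossing close to $x$, wherever the crossing lies. This controls the cost even when the guess is wrong.

Call a probability *negligible* if it is $O(L^{-a})$ for every $a$.

**Lemma 4 (Cost of the search).** Let $\mu\in\mathcal M_\gamma$, and let $h:[0,1]\to[0,1]$ be 1-Lipschitz. Charge $h(\mu_k)$ for a pull of arm $k$. Except with negligible probability, Algorithm 1 returns $s$ after $O(L)$ pulls, at total charge at most

$$
\sum_{d=W}^D\frac{\varphi(p_d,q_d)}d+o(L),\qquad\text{where }\ \varphi(p,q)=F\big(p,q,r(p,q);h(p),h(q)\big).
$$

*Proof.* By Hoeffding's inequality, a comparison is wrong with probability at most $e^{-2\gamma^2n_1}$. An estimate errs by more than $\epsilon$ with probability at most $2e^{-2L^{1/6}}$. A run performs $O(L)$ such operations up to its first error, so the probability of any error is negligible.

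Without errors, step 1 takes $O(n_1L/B)=o(L)$ pulls and finds the least power $w=M^J\ge D+1$. Every stage preserves $k_0<s\le k_0+w$, so the output is $s$.

Use Lemma 2(b) with $d_j=M^j$, so that stage $j$ has $w=d_j$ and $v=d_{j-1}$. Any stage takes $O(n_1B)$ pulls. The unsteady stages together take $O(n_1B/\epsilon)=O(L^{11/12})$ pulls. It remains to show that a steady stage costs at most $B\varphi(p_w,q_w)+o(B)$, except with negligible probability.

Condition on an error-free history through step (a) of a steady stage. Every arm at distance between $v$ and $2w$ from $s$ has mean within $2\epsilon$ of $\hat p$ on the left, or of $\hat q$ on the right. Define

$$
\Theta=U+\frac{s-k_0}w,\qquad Z_t=\mathbf 1\{\Theta\le y_t\}.
$$

Then $k_t=\lfloor s+(y_t-\Theta)w\rfloor$, and $\Theta$ is uniform on a unit subinterval of $[0,2]$. Call round $t$ a *hit* if $|y_t-\Theta|<1/M$. There are two cases.

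- In a hit, $k_t-v<s\le k_t+v$, so the first bisection in (d) succeeds.
- In any other round, $v\le|k_t-s|\le2w$, so $\mu_{k_t}$ is within $2\epsilon$ of $\hat p+(\hat q-\hat p)Z_t$.

Put $n'=\lfloor(1-\eta)B/I\rfloor$. Let $E$ be the event that the first hit occurs in $(n',n]$ and that $|\sum_{t\le n'}(Z_t-x)|\le\eta B$. We bound the probability of $E^c$ in an ideal model and then transfer the bound.

*The ideal model.* Under $P_0$, let $\Theta$ be uniform on $[0,2]$, and let $X_t$ have conditional mean exactly $\hat p+(\hat q-\hat p)Z_t$. The points $y_t$ are computed from the rewards as in (c). Then $f_t$ is the posterior density of $\Theta$, so the $X_t$ are i.i.d. Bernoulli$(r)$. Given $\Theta$, both

$$
\sum_{i\le t}\big(X_i-\hat p-(\hat q-\hat p)Z_i\big)
\quad\text{and}\quad
\log(2f_t(\Theta))-\sum_{i\le t}\big[(1-Z_i)\,\mathrm{kl}(\hat p,r)+Z_i\,\mathrm{kl}(\hat q,r)\big]
$$

are martingales with bounded increments. Subtracting the first from $\sum_{i\le t}(X_i-r)$ gives $(\hat q-\hat p)\sum_{i\le t}(Z_i-x)$.

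Since $n=O(B)$, the Azuma–Hoeffding inequality shows that, except with probability $e^{-\Omega(\eta^2B)}$,

$$
\Big|\sum_{i\le t}(Z_i-x)\Big|\le\eta B,\qquad \big|\log(2f_t(\Theta))-tI\big|\le\frac{\eta B}2\qquad\text{for all }t\le n. \tag{7}
$$

If no hit occurs by round $n$, then $f_n$ is constant on an interval of length at least $1/M$ containing $\Theta$. Thus $f_n(\Theta)\le M$, which contradicts (7).

For $t\le n'$, (7) gives $f_{t-1}(\Theta)\le Me^{-\eta B/2}$. Integrating the posterior density over $(y_t-1/M,\,y_t+1/M)$ shows that

$$
P_0\big(t\text{ is a hit},\ f_{t-1}(\Theta)\le Me^{-\eta B/2}\big)\le2e^{-\eta B/2}.
$$

A union bound now gives $P_0(E^c)\le e^{-\Omega(\eta^2B)}$.

*The actual model.* The event $E$ is determined by $\Theta$ and by the rewards, at most $n$ of them, seen before the first hit. The likelihood ratio of this record with respect to $P_0$ is at most $2(1+O(\epsilon))^n=e^{O(\epsilon B)}$. Since $\epsilon=o(\eta^2)$ and $\eta^2B\asymp L^{5/9}$, the event $E^c$ is negligible in the actual model too.

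On $E$, the first $n'$ pulls in (c) cost

$$
n'\big[(1-x)h(\hat p)+xh(\hat q)\big]+O(\eta B)\le B\varphi(p_w,q_w)+o(B),
$$

by equicontinuity. The rest of the stage takes $O(\eta B+n_2+n_1\log L)=o(B)$ pulls. Summing with Lemma 2(b) proves the bound on the charge. The choice $h\equiv1$ bounds the number of pulls. ∎

The candidate must still be confirmed. To *verify* an assertion $\mu_k<\theta$ or $\mu_k>\theta$, pull arm $k$ until the average $\hat\mu$ of its $n$ fresh samples lies on the asserted side of $\theta$ and $n\,\mathrm{kl}(\hat\mu,\theta)\ge\log(TL^2)$. Abort if $\theta\notin(0,1)$.

> **Algorithm 2: Search and Confirm in Monotonic Bandits (SCMB)**
>
> Repeat independent attempts until an arm is accepted, and then pull that arm until time $T$. Abort any attempt that reaches $L^2$ pulls. An attempt runs Algorithm 1 to obtain $\hat s$ and continues as follows.
>
> *Rank $\ell$.* Verify $\mu_{\hat s-1}<\tau$ and $\mu_{\hat s}>\tau$. Accept $\hat s+\ell-1$.
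>
> *Proximity.*
> 1. Estimate arms $\hat s-1$ and $\hat s$, and let $\hat k$ be the one that appears closer to $\tau$. Put $\chi=1$ if $\hat k=\hat s$, and $\chi=-1$ otherwise.
> 2. Let $\hat m$ be the average of $\lceil L^{3/2}\rceil$ pulls of $\hat k$. Abort unless $\chi(\hat m-\tau)>\epsilon$.
> 3. With $\theta=2\tau-\hat m-\chi\epsilon$, verify that $\chi(\theta-\mu_{\hat k-\chi})>0$. Accept $\hat k$.

**Theorem 2 (Regret of SCMB).** For every $\gamma>0$ and $\mu\in\mathcal M_\gamma$, SCMB with rule $r$ satisfies

$$
R_\mu(T)\le C(\mu)\log T+\sum_{d=W}^D\frac1d\,F\big(p_d,q_d,r(p_d,q_d);\mu^*-p_d,q_d-\mu^*\big)+o(\log T).
$$

In particular, it is uniformly good.

*Proof.* Suppose an assertion is true, $|\mu_k-\theta|\ge\gamma/2$, and $\theta\in[\gamma/2,1-\gamma/2]$. After $\lceil(1+\eta)\log(TL^2)/\mathrm{kl}(\mu_k,\theta)\rceil$ pulls, the average is within $\epsilon$ of $\mu_k$, except with negligible probability. Since $\epsilon=o(\eta)$, verification has ended by then.

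If an assertion is false, Chernoff's bound shows that it passes at any given sample size with probability at most $1/(TL^2)$. So it passes within an attempt with probability at most $1/T$.

Apply Lemma 4 with $h(y)=|y-\mu^*|$. For proximity, outside a negligible event, $\hat k=k^*$ and $|\theta-\theta_\mu|\le2\epsilon$. The two estimates cost $o(L)$, and the $\lceil L^{3/2}\rceil$ pulls cost nothing. For all objectives, verification then costs at most $C(\mu)\log T+o(L)$. Thus, except with a negligible probability $\delta$, an attempt accepts $k^*$ within its budget and at a cost within the claimed bound. Call such an attempt *successful*.

Any attempt accepts a wrong arm with probability at most $2/T$. For the rank objectives, this requires a false assertion to pass. For proximity, $|\hat m-\mu_{\hat k}|>\epsilon$ has probability at most $2e^{-2L^{7/6}}\le1/T$. Outside that event, if $\chi=1$ and the verified assertion is true, then

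$$
\mu_{\hat s}>\tau\quad\text{and}\quad\mu_{\hat s-1}<2\tau-\mu_{\hat s},
$$

so $\hat s$ is optimal. The case $\chi=-1$ is symmetric.

There is at most one successful attempt. The expected number of unsuccessful attempts is at most $\delta/(1-\delta)$, and each costs at most $L^2$. Committing to a wrong arm adds expected regret at most $T\cdot(2/T)/(1-\delta)$. These two contributions are $O(1)$, and stopping at time $T$ only lowers the cost. ∎

**Corollary 1 (Optimal regret and the exact trade-off).** Consider regular instances.

(a) SCMB with rule $r_g$, $g\in\mathcal G_\mu$, has $\bar R_\mu(T)\le C(\mu)\log T+S_\mu(\mu^*,g)+o(\log T)$. Hence the least local regret at $\mu$ that a uniformly good policy can achieve is (1).

(b) Given a uniformly good policy $\pi$ and a choice of flanks, there is one guess $g$ for which SCMB has local regret at most $\bar R^\pi_\mu(T)+o(\log T)$, simultaneously for all regular $\mu$ with those flanks.

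(c) If two instances have the same flanks and optimal means $m_1,m_2$, then on one of them the local regret of any uniformly good policy exceeds (1) by at least

$$
\frac c4\,(m_1-m_2)^2\log\frac DW-o(\log T).
$$

*Proof.* Theorem 2 and (3) give the bound in (a). Take $g=\mu^*$ and compare with Theorem 1 and Lemma 1. For (b), take the guess supplied by Theorem 1. For (c), that guess is at least $|m_1-m_2|/2$ from one of the two means, and Lemma 1 applies. ∎

In particular, the bounds of [1] remain attainable in local regret exactly when $\log D=o(\log T)$.

The obstruction in (c) comes from the dependence of the cost on $\mu^*$. It disappears if we count pulls. Let $\mathrm{Cap}(p,q)=\max_rI(p,q,r)=1/\kappa(p,q;1,1)$. In the next theorem there is no horizon: we take $\ell=1$, $L=\lceil\log K\rceil$ and $K\to\infty$.

**Theorem 3 (Instance-optimal noisy binary search).** Put

$$
N^*(\mu)=\sum_{d=W}^D\frac1{d\,\mathrm{Cap}(p_d,q_d)}.
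$$

Run Algorithm 1 with the capacity rule and abort it after $L^2$ pulls. On every $\mu\in\mathcal M_\gamma$, it returns $s$ with probability $1-o(1)$ and uses at most $N^*(\mu)+o(\log K)$ pulls in expectation. It does not use $\gamma$.

Conversely, let $\mu\in\mathcal M_\gamma$ have $D\ge W$. Any procedure that finds the crossing with probability $1-o(1)$ on all stretchings of $\mu$ uses at least $N^*(\mu)-o(\log K)$ pulls in expectation on one of them. Stretching changes $N^*$ by $o(\log K)$.

*Proof.* Lemmas 2–4 use only that $L\ge\log K$ and $L\to\infty$. The upper bound is Lemma 4 with $h\equiv1$, and the last assertion follows from Lemma 2(a).

For the lower bound, make the procedure pull the arm that it returns, and run it on the random stretching. If $\mathbb E\rho\ge N^*(\mu)$, we are done. Otherwise $\mathbb E\rho=O(L)$, so correctness and Markov's inequality give the hypothesis of Lemma 3. Take $a=b=1$ and sum using (4) and Lemma 2(b). ∎

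Coins with means $\tau\pm\gamma$ can be simulated by mixing coins with means $p_d$ and $q_d$. Hence $\mathrm{Cap}(p_d,q_d)\ge\mathrm{Cap}(\tau-\gamma,\tau+\gamma)$. On $\mathcal M_\gamma$, Theorem 3 is therefore never worse to first order than the bound of [10]. It is better whenever the capacity is larger by a fixed amount on a fixed fraction of the logarithmic scales.

## 5. Examples

Consider threshold crossing with $K=\lfloor T^\alpha\rfloor$ and $s=\lceil K/2\rceil$. Let the flank means be $p+o(1)$ on the left and $q+o(1)$ on the right. Then

$$
S_\mu(m,g)=F\big(p,q,r_g(p,q);m-p,q-m\big)\log K+o(\log K).
$$

**Numerical values.** Take $p=0.1$, $q=0.9$ and $\tau=0.4$. The formula gives the following coefficients of $\log K$.

| | $g=0.5$ ($r_g=0.5$) | $g\approx0.843$ ($r_g=0.75$) |
|---|---|---|
| $\mu^*=0.5$ | **1.087** | 1.686 |
| $\mu^*\approx0.843$ | 1.087 | **0.781** |

No uniformly good policy attains both bold entries. If $\mu_{s-1}\approx0.1$ and $\mu^*=0.5$, then $C(\mu)\approx1.768$. For $K=T$, the distant arms therefore add about 61% to the regret. With $\tau=0.8$ and $\mu^*\approx0.843$ we have $C(\mu)\approx0.649$, and the distant arms cost more than the adjacent ones.

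**Weak signals.** The midpoint rule $\bar r=(p+q)/2$ has coefficient $(q-p)/(\mathrm{kl}(p,\bar r)+\mathrm{kl}(q,\bar r))$, whatever $\mu^*$ is. By (2) and the convexity of $\mathrm{kl}$, its ratio to the optimal coefficient is at most

$$
\frac{\max\{\mathrm{kl}(p,q),\mathrm{kl}(q,p)\}}{\mathrm{kl}(p,\bar r)+\mathrm{kl}(q,\bar r)}.
$$

This tends to $2$ as $p,q\to\tau$.

**Strong signals.** No universal factor suffices in general. Let $\tau=1/3$, $p=\delta$ and $q=1-\delta$, with $\gamma$ small enough for each $\delta$. For $m_1=1/2$, the optimal coefficient tends to $1/(2\log2)$ as $\delta\to0$. Choose $m_2\in(1/2,q)$ so that $r^*(p,q;m_2-p,q-m_2)=1-\sqrt\delta$. Its optimal coefficient is at most $1/\mathrm{kl}(\delta,1-\sqrt\delta)$, which tends to $0$.

The information $I$ is at most the binary entropy $H(x)$. So any guess has coefficients at least

$$
\frac{1/2-\delta}{H(x)}\ \text{ at }m_1,\qquad \frac{(1-x)(1/2-\delta)}{\log2}\ \text{ at }m_2 .
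$$

A bounded ratio at $m_1$ keeps $x$ away from $1$, which makes the ratio at $m_2$ diverge. Taking $\alpha$ large for each $\delta$ makes the search term dominate $C(\mu)\log T$. By Theorem 1, no universal multiple of (1) is attainable on all instances at once.

## 6. Limitations

The results are asymptotic for fixed $\gamma$ and $\ell$. We have not optimized the error terms or simulated the algorithms. SCMB needs the horizon, and our analysis does not cover the anytime algorithms proposed in [1]. Theorem 1 assumes that the optimal mean is separated from the other means. Gaps that shrink with $T$ may lead to a different formula. The lower bounds hold on some stretching of the given instance, since a policy can be tailored to any single instance.

## 7. Conclusion

In a monotonic threshold bandit with many arms, the adjacent arms determine the cost of confirming the optimal arm, and the whole profile of means determines the cost of finding it. We have computed the total to first order for threshold crossing, ranked selection and proximity. The best search depends on the optimal arm's mean, which cannot be observed in time. The single optimal constant of the fixed-$K$ theory is therefore replaced by a trade-off, described exactly by one guess of that mean.
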